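# The Price of a Private Synchronization Schedule in Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bandit algorithms save communication by synchronizing only when some agent has seen something new, so the synchronization times carry information about users. We determine what it costs to hide this information, even with a fully trusted controller. Consider $M$ agents, $T$ trials and a budget of $n$ synchronizations. We show that an $(\varepsilon,\delta)$-private schedule can be kept from reacting to new data for about $\tau=\min\{\sqrt{T/(nM\varepsilon)},\,1/\varepsilon,\,T/n\}$ trials. This costs regret $M\sqrt\tau$ if agents may use their own histories freely, and $M\tau$ under joint privacy. A matching algorithm gives the minimax regret up to logarithms, in every fixed dimension and for every budget above a polylogarithmic threshold. If only actions are protected, as in the definition of Dubey and Pentland, the cost disappears and polylogarithmically many synchronizations are as good as any number.

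## 1 Introduction

In the federated linear bandit, several agents serve their own users and cooperate to learn a common reward parameter. Dubey and Pentland [1] introduced the private version of this problem. Their algorithm FedUCB synchronizes all agents whenever one of them finds that its Gram matrix has grown enough. They stated a regret bound of $\widetilde O(d^{3/4}\sqrt{MT/\varepsilon})$ with logarithmically many synchronizations, and asked for lower bounds under fixed communication budgets.

Their privacy definition protects a user against the *actions* of other agents. Those agents also see *when* synchronizations occur, and Zhou and Chowdhury [2] observed that the schedule of FedUCB leaks data. Encryption, shuffling and a trusted controller do not repair this leak, because they protect only the contents of messages. We ask what any repair must cost.

**Contributions.** We answer the question of [1] for a trusted controller, under four notions of privacy. The schedule is either exposed or protected. Privacy is either *federated*, so that an agent may use its own history freely, or *joint*, so that it may not. For fixed $d$, $M\le T\le M/\varepsilon$ and $\varepsilon\ge1/\sqrt{MT}$, the minimax regret up to logarithms is as follows. Corollary 1 covers the other regimes.

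| | Schedule exposed | Schedule protected |
|---|---|---|
| Federated privacy | $\sqrt{MT}$ | $\sqrt{MT}\,\big(1+(M/(Tn\varepsilon))^{1/4}\big)$ |
| Joint privacy | $\sqrt{MT}$ | $\sqrt{MT}\,\big(1+(n\varepsilon)^{-1/2}\big)$ |

This shows how far the factor $\varepsilon^{-1/2}$ of [1] can be improved with polylogarithmic communication. Under their definition it can be removed. With a protected schedule and $M=T$, it can be lowered to $\varepsilon^{-1/4}$ and no further. If privacy is also joint, it cannot be improved, and about $1/\varepsilon$ synchronizations are necessary and sufficient to remove it.

The lower bounds rest on an inequality for private schedules. Group privacy allows $Mh$ new users to raise the probability of a synchronization by a factor $e^{\varepsilon Mh}$. We show that if they are spread over $M$ agents who have not yet communicated, and $\varepsilon h\le 1$, the factor is only $O(1+\varepsilon Mh)$. Our algorithm attains this linear growth by hiding genuine requests among dummy ones.

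## 2 Related Work

**Federated and Private Bandits.** Determinant-triggered synchronization is due to Wang *et al.* [3], building on [4]. Shariff and Sheffet [5] obtained single-agent regret of order $\sqrt{T/\varepsilon}$ under joint privacy. Zhou and Chowdhury [2] corrected the analysis of [1] and used a fixed schedule of $\sqrt{MT}$ synchronizations. They obtained $M^{3/4}\sqrt{T/\varepsilon}$ with an untrusted controller and $\sqrt{MT/\varepsilon}$ with a shuffler, and left private adaptive schedules open. Huang *et al.* [6] prove lower bounds when an agent's whole history is protected.

For one agent and i.i.d. contexts, Chen *et al.* [7] achieve $\widetilde O(d^2\sqrt T+d^{5/2}/\varepsilon)$ by weighted regression. Our estimator borrows their weighting idea, which also appears in corruption-robust bandits [8]. We do not claim the additive form of the privacy term as new.

**Private Timing.** Dummy traffic is an established way to make metadata private [9, 10]. Requests sampled in proportion to a count come from distributed monitoring [11], and our stopping tests are variants of the sparse vector technique [12]. Placing an event at an unknown time is the standard route to lower bounds under continual observation [13, 14], where a single curator sees all the data. Beimel *et al.* [15] bound the number of messages needed for private summation with a fixed communication pattern.

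The closest works are [1] and [2]. We know of no earlier regret lower bound that follows from privacy of the schedule alone.

## 3 Background and Preliminaries

Write $\|x\|_S=\sqrt{x^\top Sx}$ and $N=MT$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(N/\delta)$. Laws $P,Q$ are *$(\eta,\delta)$-close* if $P(F)\le e^\eta Q(F)+\delta$ for every event $F$, and likewise with $P,Q$ exchanged. Their total variation distance is then at most $e^\eta-1+\delta$. The ends of a chain of $m$ such steps are $(m\eta,me^{m\eta}\delta)$-close.

**Federated Contextual Bandit.** At trial $t\in[T]$, each of $M\ge2$ agents meets a *user*, consisting of a decision set $\mathcal D_{i,t}$ and a reward function $y_{i,t}:\mathcal D_{i,t}\to[-1,1]$. Agent $i$ sees $\mathcal D_{i,t}$, selects $x_{i,t}\in\mathcal D_{i,t}$ and observes $y_{i,t}(x_{i,t})$. The regret is
$$\mathcal R=\mathbb E\sum_{i,t}\Big(\max_{x\in\mathcal D_{i,t}}\langle x,\theta^*\rangle-\langle x_{i,t},\theta^*\rangle\Big).$$

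*Assumptions.* Decision sets are compact subsets of the unit ball of $\mathbb R^d$, arbitrary but fixed in advance. Reward functions are independent across users, with $\mathbb E\,y_{i,t}(x)=\langle x,\theta^*\rangle$ and $\|\theta^*\|\le\sqrt d$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/M$.

**Communication.** After each trial, every agent and the controller decide, from what they know, whether to request a synchronization. If anyone does, all parties may exchange arbitrary messages. Otherwise no information passes between them. The *schedule* $\Sigma\subseteq[T]$ is the set of trials with a synchronization. An algorithm has *budget* $n$ if $\mathbb E|\Sigma|\le n$ on every instance. The parties' coins are independent of the users but may be correlated with one another.

**Differential Privacy.** As in [2], two tables of users are neighbors if they differ in a single user $(i,t)$.

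**Definition 1 (Privacy Notions).** An algorithm is private if its protected output has $(\varepsilon,\delta)$-close laws on any two neighboring tables.

- For *federated privacy*, the output consists of the actions of all agents other than $i$.
- For *joint privacy*, it consists of all actions other than $x_{i,t}$.

The schedule is *protected* if $\Sigma$ is added to the output, and *exposed* otherwise.

Federated privacy with an exposed schedule is the notion of [1], stated here for whole users and allowing the other agents to pool their actions. Joint privacy is the strengthening that [1] mentions for agents who cannot be trusted with their own history.

## 4 Regret under a Synchronization Budget

Our bounds are expressed through the *blind time*
$$\tau=\min\Big\{\sqrt{\frac{T}{nM\varepsilon}},\ \frac1\varepsilon,\ \frac Tn\Big\}.$$
All proofs are in Appendix A.

### 4.1 Lower Bounds

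Fix a window of $h$ consecutive trials and a baseline table. For each agent, fix $h$ replacement users for that window. The table and the replacements may be random. For $A\subseteq[M]$, let *run $A$* be the execution in which the agents in $A$ meet their replacement users. All runs use the same coins.

**Lemma 1 (Private Schedules React Slowly).** *Suppose $\Sigma$ is $(\varepsilon,\delta)$-differentially private, and let $p$ be the probability that run $\emptyset$ synchronizes in the window. The probability that at least one of the $2^M$ runs synchronizes in the window is at most*
$$\big(2+M(e^{\varepsilon h}-1)\big)\,p+Mhe^{\varepsilon h}\delta .$$

A typical window has $p=O(nh/T)$. So if a new direction appears at all agents at an unpredictable time, each must face it alone for about $\tau$ trials.

**Theorem 1 (Regret with a Private Schedule).** *Let $T\ge d$ and $n\ge d$. There is a universal $c_0>0$ such that every algorithm with budget $n$ and an $(\varepsilon,\delta)$-private schedule has, on some instance,*
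$$\mathcal R\ge c_0\,dM\sqrt{1+\tau}.$$
*If the algorithm is also jointly private, then on some instance*
$$\mathcal R\ge c_0\,dM(1+\tau).$$

**Remark 1 (Trust Model).** Theorem 1 places no restriction on the length or contents of messages. It therefore covers local privacy, shuffling, secure aggregation and a trusted controller alike. The hard instances have at most two actions per user.

The other terms of the minimax regret follow from standard two-point arguments.

**Proposition 1 (Unlimited Communication).** *For any budget, and even with an exposed schedule, the worst-case regret is $\Omega(\sqrt{MT}+M+\min\{1/\varepsilon,M\sqrt T\})$ under federated privacy. It is $\Omega(\sqrt{MT}+M+\min\{1/\varepsilon,MT\})$ under joint privacy.*

### 4.2 A Matching Algorithm

Algorithm 1 works in *epochs*, during which a public model $(S,\hat\theta)$ is frozen. Each user receives a score in $[0,1]$ that measures how new it is to this model. An epoch should end when the total score is about $B$, a resolution that depends on the request rule. The private update may need far fewer than $B$ new users, so only a sample is logged. The other users never enter the regression, and an agent may serve them from its own raw history. Set
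$$\Lambda=\lceil5\log(eN/\delta)\rceil,\qquad K=10d\Lambda,\qquad \beta=20\sqrt{d\Lambda},\qquad b=\frac{\varepsilon}{72K\sqrt\Lambda},$$
$$\varepsilon_0=\frac{\varepsilon}{9\Lambda},\qquad B_0=\frac\Lambda{\varepsilon_0},\qquad H(c)=e^{\Lambda(c/B-2)}.$$
At trial $t$, the controller draws $\xi_t$ and agent $i$ draws $\xi_{i,t}$. These are independent exponential variables of mean one.

---

**Algorithm 1** (CoverUCB). Initialize $S=I$ and $\hat\theta=0$. At each trial $t$:

1. Each agent $i$ finds $x\in\arg\max_{x\in\mathcal D_{i,t}}\big(\langle x,\hat\theta\rangle+\beta\|x\|_{S^{-1}}\big)$ and computes
$$z=S^{-1/2}x,\quad u=\|z\|,\quad w=\min\Big\{1,\frac b{u+\beta u^2}\Big\},\quad\phi=wu^2,\quad s_{i,t}=\min\{1,B\phi\}.$$
2. With probability $\min\{1,1/(B\phi)\}$ the user is *logged*. The agent plays $x$, observes $y$, and stores $wzz^\top$ and $w\rho z$. Here $\rho$ is $y-\langle x,\hat\theta\rangle$ clipped to magnitude $2+\beta u$.
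3. If the user is not logged, the *joint variant* plays $x$. The *federated variant* follows a local copy of OFUL [4] that sees only this agent's unlogged users.
4. The parties apply the request rule.
5. At a synchronization, the controller learns the total score $c$ of the current epoch. If $\xi_t\le H(c)$, the epoch ends. The controller then sums the terms stored during the epoch and broadcasts the new model
$$S'=S+S^{1/2}\Big(\sum wzz^\top+Z\Big)S^{1/2},\qquad\hat\theta'=\hat\theta+S'^{-1}S^{1/2}\Big(\sum w\rho z+\zeta\Big).$$
Here $\zeta\sim\mathcal N(0,(2K)^{-2}I)$, and $Z$ is the symmetric part of a matrix with independent $\mathcal N(0,(2K\beta)^{-2})$ entries.

After $K$ epochs, or if $S'$ is not positive definite, communication stops and the last valid model is kept.

---

We use three request rules, which read $s_{i,t}$ as the score of user $(i,t)$.

- **Exposed**, with $B=M+B_0$. Agent $i$ requests if $\xi_{i,t}\le\Lambda^2s_{i,t}/B$. The controller requests if $\xi_t\le eH(\underline c)$, where $\underline c$ is the last total it learned in this epoch, initially zero.
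- **Cover**, with $h=\lceil\sqrt{T/(nM\varepsilon)}\rceil$ and $B=6Mh+B_0$. Requests occur only at multiples of $h$. The controller makes a dummy request if $\xi_{0,t}\le q:=nh/(2T)$, where $\xi_{0,t}$ is another independent exponential variable of mean one. Agent $i$ requests if $B\xi_{i,t}$ is at most its score over the last $h$ trials.
- **Alarm**, with $B=2MB_0$. At the start and after each synchronization, agent $i$ draws an exponential threshold $U_i$ of mean $2B$. It requests if $\xi_{i,t}\le\exp(\varepsilon_0(c_i-U_i)-\Lambda)$, where $c_i$ is its score since that draw.

**Proposition 2 (Communication Complexity).** *Under each rule, with probability at least $1-1/N$, every completed epoch has total score above $B$ and every epoch has total score at most $3\Lambda B$. If $n\ge n_0:=5K\Lambda^3=\widetilde O(d)$, then $\mathbb E|\Sigma|\le n$.*

Let $(S_k,\hat\theta_k)$ be the model in epoch $k=0,1,\dots$. Let $V_k=I+\sum wxx^\top$, summed over the logged users of earlier epochs.

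**Proposition 3 (Confidence Sets).** *With probability $1-O(1/N)$, for all $k$,*
$$\tfrac12V_k\preceq S_k\preceq2V_k\qquad\text{and}\qquad\|\hat\theta_k-\theta^*\|_{S_k}\le\beta .$$

**Theorem 2 (Group Regret).** *Under each rule, Algorithm 1 has regret $\widetilde O(d\sqrt{MT}+d^{5/2}/\varepsilon+dB)$ in the joint variant. It has regret $\widetilde O(d\sqrt{MT}+d^{5/2}/\varepsilon+d^{3/2}\sqrt{MB})$ in the federated variant.*

### 4.3 Privacy Guarantees

**Proposition 4 (Privacy).** *The joint variant is jointly private and the federated variant is federated private. Under the Cover and Alarm rules, this holds with the schedule protected.*

**Remark 2 (Why Protecting Only Actions Costs No Communication).** Under the Exposed rule the schedule depends on raw data. With high probability, however, the model changes at exactly the trials at which a private curator watching every trial would change it. The actions are therefore private, although the schedule need not be.

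**Corollary 1 (Minimax Regret).** *Fix $d$, let $n\ge n_0$, and put $R_0=\sqrt{MT}+M+1/\varepsilon$. The minimax regret with budget $n$ is $\widetilde\Theta$ of the following.*

| | Schedule exposed | Schedule protected |
|---|---|---|
| Federated privacy | $\min\{M\sqrt T,\ R_0\}$ | $\min\{M\sqrt T,\ R_0+M\sqrt\tau\}$ |
| Joint privacy | $\min\{MT,\ R_0\}$ | $\min\{MT,\ R_0+M\tau\}$ |

**Remark 3 (Size of the Separation).** Take $M=T=1/\varepsilon$, an inverse-polynomial $\delta$, and $n=n_0$. The optimal regret is $\widetilde\Theta(T)$ with an exposed schedule. Protecting the schedule raises it to $\widetilde\Theta(T^{5/4})$ under federated privacy and to $\widetilde\Theta(T^{3/2})$ under joint privacy. With $n=T$, all four rates are $\widetilde\Theta(T)$.

**Remark 4 (Dependence on $d$).** Under joint privacy with a protected schedule, the upper bound is $\widetilde O(d\sqrt{MT}+d^{5/2}/\varepsilon+dM(1+\tau))$. Its last term matches Theorem 1 in every parameter, including $d$. Under federated privacy, the corresponding terms differ by a factor $\sqrt d$.

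## 5 Discussion and Conclusion

With a trusted controller and a budget of at least $n_0$, the tradeoff between communication and privacy comes entirely from the schedule, up to logarithms. Since $\tau\le1/\varepsilon$, it is a phenomenon of strong privacy. The lower bound uses decision sets that change at an unknown time, and it does not apply to i.i.d. contexts.

Our upper bounds need a trusted controller and decision sets fixed in advance. They leave open budgets below $n_0$, the power of $d$ multiplying $1/\varepsilon$, and the factor $\sqrt d$ in Remark 4. The peer-to-peer setting of [1], where an agent sees only nearby requests, is a natural next case.

## Broader Impact

A federated system can satisfy a formal privacy definition while the timing of its messages reveals who has visited. Our results quantify the dummy traffic needed to close this channel. The Exposed rule serves to prove a separation, and it should not be deployed where timing can be observed.

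## A Full Proofs

### A.1 Lower bounds

**Proof of Lemma 1.** All runs coincide before the window. Continue each party from the start of the window as if no synchronization occurred. Let $F_i$ be the event that agent $i$ then makes a request in the window with its baseline users, and let $F_i'$ be the same event with its replacement users. Let $F_0$ be the corresponding event for the controller.

Each run agrees with these continuations up to its first request. Hence run $A$ synchronizes in the window exactly on the event
$$F_0\cup\bigcup_{i\in[M]\setminus A}F_i\cup\bigcup_{i\in A}F_i'.$$
Put $F=\bigcup_{j=0}^MF_j$ and $F_{-i}=\bigcup_{j\ne i}F_j$, so that $\mathbb P(F)=p$. The tables of runs $\emptyset$ and $\{i\}$ differ in at most $h$ users. Conditioning on the tables and using group privacy gives
$$\mathbb P(F_{-i}\cup F_i')\le e^{\varepsilon h}p+he^{\varepsilon h}\delta .$$
Therefore
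$$\mathbb P(F_i'\setminus F)\le\mathbb P(F_{-i}\cup F_i')-\mathbb P(F_{-i})\le(e^{\varepsilon h}-1)p+he^{\varepsilon h}\delta+\mathbb P(F\setminus F_{-i}).$$
The event $F\setminus F_{-i}$ says that $i$ alone requests. These events are disjoint subsets of $F$, so their probabilities sum to at most $p$. Summing over $i$ and adding $\mathbb P(F)$ gives the stated bound on $\mathbb P(F\cup\bigcup_iF_i')$. ∎

A *sign user* for coordinate $l$ has decision set $\{\pm e_l\}$ and reward $y(x)=\chi\langle x,e_l\rangle$, where $\chi\in\{\pm1\}$ has mean $\theta^*_l$. Let $\theta_l^*=\pm\Delta$ with a uniform sign. We use two facts.

- **(T1)** If the laws of the action given to a sign user under the two signs are within total variation $1/2$, the action is wrong with probability at least $1/4$. Its expected regret is then at least $\Delta/2$.
- **(T2)** If $\Delta\le1/(5\sqrt m)$, the laws of $m$ sign users under the two signs are within total variation $0.3$. This follows from Pinsker's inequality, since each user contributes relative entropy at most $3\Delta^2$.

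**Proof of Theorem 1.** First give every agent a sign user for coordinate $l$ at trial $l\le d$, with $\Delta=1$ and independent signs. By (T1) the regret is at least $dM/2$. This proves both claims if $\tau<1000$. Otherwise let $h=\lfloor\tau/1000\rfloor$ and $W=\lfloor T/(2dh)\rfloor$. Since $h\le T/(1000d)$, we have $W\ge T/(4dh)$.

*The instance.* Divide the first $2dWh$ trials into $d$ stages, each made of $2W$ windows of length $h$. For stage $l$, draw a window $J_l\in[2W]$ and a sign $\sigma_l$, uniformly and independently, and set $\theta_l^*=\sigma_l\Delta$. In window $J_l$, all agents meet sign users for coordinate $l$. Every other user has decision set $\{0\}$ and reward $0$. Take $\Delta=1/(5\sqrt h)$ for the first claim and $\Delta=1$ for the second.

*Many windows are quiet.* Let $p_{l,v}$ be the probability of a synchronization in window $v$ of stage $l$, given the draws $(J_{l'},\sigma_{l'})_{l'<l}$ and given $J_l>v$. It is a function of those earlier draws only. For $v\le W$ we have $\mathbb P(J_l>v)\ge1/2$, so the budget implies
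$$\sum_{l\le d}\sum_{v\le W}\mathbb E\,p_{l,v}\le2n .$$
The average of these $dW$ terms is at most $8nh/T$. Call $(l,v)$ *quiet* if $v\le W$ and $p_{l,v}\le16nh/T$. By Markov's inequality, the expected number of quiet pairs is at least $dW/2$. Since $J_l$ is independent of the earlier draws, the expected number of stages with $(l,J_l)$ quiet is at least $d/4$.

*Regret in a quiet window.* Condition on the earlier draws and on a quiet value of $J_l$. For each sign, apply Lemma 1 with zero users in the window as baseline and the sign users as replacements. Its bound is at most
$$\frac{32nh}T+\frac{32nM\varepsilon h^2}T+2Mh\delta<0.1 .$$
If no run synchronizes in the window, agent $j$ acts identically there in runs $[M]$ and $\{j\}$. So for each sign and each $t$ in the window, the laws of $x_{j,t}$ in these two runs are within total variation $0.1$.

Now compare the two signs in run $\{j\}$. They affect $x_{j,t}$ only through fewer than $h$ earlier users of agent $j$. For the first claim, (T2) bounds the distance by $0.3$. For the second, joint privacy bounds it by $e^{\varepsilon h}-1+he^{\varepsilon h}\delta<0.3$.

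In the actual run $[M]$, the two laws of $x_{j,t}$ are therefore within $0.1+0.3+0.1=1/2$. By (T1) the window costs at least $Mh\Delta/2$. The regret averaged over our instances is at least $dMh\Delta/8$, which gives both claims. ∎

**Proof of Proposition 1.** Let all users be sign users for coordinate 1. With $\Delta=1$, the first trial costs at least $M/2$. With $\Delta=1/(5\sqrt N)$, (T1) and (T2) give regret at least $\sqrt N/10$.

For the last term, fix an action $x_{j,t}$ and a user against whom it is protected. Let $f_\pm$ be the probability of some event about $x_{j,t}$ when that user has $\chi=\pm1$. Changing the mean of $\chi$ from $\Delta$ to $-\Delta$ changes the probability of the event by
$$\Delta|f_+-f_-|\le\Delta\big(2\varepsilon\min\{f_+,f_-\}+\delta\big).$$
The two laws are thus $(2\varepsilon\Delta,\Delta\delta)$-close. If $\Delta\le1/(20\varepsilon N)$, changing up to $N$ such users in turn moves the law of $x_{j,t}$ by at most $0.2$ in total variation.

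Under joint privacy this covers every reward that can affect $x_{j,t}$, and we take $\Delta=\min\{1,1/(20\varepsilon N)\}$. Under federated privacy it covers the users of the other agents. We then take $\Delta=\min\{1/(5\sqrt T),1/(20\varepsilon N)\}$ and handle agent $j$'s own users by (T2). In both cases (T1) gives regret at least $N\Delta/2$. ∎

### A.2 Communication and regret

Call the trials after one synchronization, up to and including the next, a *segment*. Scores depend only on decision sets and the frozen model. So at the start of a segment or epoch, its future scores are determined for as long as it lasts.

**Proof of Proposition 2.** With probability at least $1-4Ne^{-\Lambda}$, all the variables $\xi_t$ and $\xi_{i,t}$, $i\in[M]$, lie in $(e^{-\Lambda},\Lambda]$. Call this event $\mathcal E$. On $\mathcal E$, the test in step 5 fails whenever $c\le B$ and passes whenever $c\ge3B$.

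We claim that, on $\mathcal E$, each segment has total score at most $(2\Lambda+2)B$, except with probability $e^{-\Lambda}$.

- *Exposed.* A score above $B/\Lambda$ produces no request with probability at most $e^{-\Lambda}$. The last trial adds at most $M\le B$.
- *Cover.* Complete blocks of $h$ trials with total score above $\Lambda B$ produce no request with probability at most $e^{-\Lambda}$. The last block adds at most $Mh\le B$.
- *Alarm.* On $\mathcal E$, silence at a trial implies $U_i>c_i-2B_0$ for all $i$. At the first trial with $\sum_ic_i\ge(2\Lambda+1)B$, these inequalities hold with probability at most $\exp(-(\sum_ic_i-2MB_0)/(2B))\le e^{-\Lambda}$. That trial adds at most $M\le B$.

On $\mathcal E$, the last segment of an epoch begins with $c<3B$, so the epoch has score at most $(2\Lambda+5)B\le3\Lambda B$. There are at most $T$ segments, and the total failure probability is at most $5Ne^{-\Lambda}\le1/N$. The expected score accumulated before communication stops is thus at most $3K\Lambda B+1\le4K\Lambda B$. We now count synchronizations.

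Under *Exposed*, agents make at most $4K\Lambda^3$ requests in expectation. The controller requests with conditional probability $1-e^{-eH(\underline c)}\le e\,(1-e^{-H(\underline c)})$. The event $\xi_t\le H(\underline c)$ ends the epoch, so it occurs at most $K$ times. The controller therefore makes at most $eK$ requests in expectation.

Under *Cover*, the expected number of requests is at most $qT/h+4K\Lambda=n/2+4K\Lambda$.

Under *Alarm*, consider the process in which each $\xi$ outside $(e^{-\Lambda},\Lambda]$ is replaced by $1$. It agrees with the algorithm on $\mathcal E$ and obeys the same bound on the expected score. In this process an agent requests only after $c_i$ has exceeded $U_i$, and until then nothing else about $U_i$ affects the execution. By memorylessness, that crossing occurs at trial $t$ with conditional probability at most $s_{i,t}/(2B)$. Hence $\mathbb E|\Sigma|\le2K\Lambda+T\,\mathbb P(\mathcal E^c)\le2K\Lambda+1$.

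All three totals are at most $n$ when $n\ge5K\Lambda^3$. ∎

**Proof of Proposition 3.** For a logged user, let $\eta=y-\langle x,\theta^*\rangle$. Then $\sqrt w\,\eta$ is conditionally 1-sub-Gaussian, and $\sqrt w\,x$ is chosen before it. The self-normalized inequality [4, Theorem 1] gives, with probability $1-e^{-\Lambda}$ and for all $k$,
$$\Big\|\sum_{\text{epochs}<k}w\eta x\Big\|^2_{V_k^{-1}}\le2\Lambda+\log\det V_k\le3d\Lambda .$$

A standard Gaussian $d$-vector or $d\times d$ matrix has Euclidean or operator norm at most $2\sqrt d+\sqrt{2\Lambda}\le\beta/5$, except with probability $e^{-\Lambda}$. We may therefore assume $\|\zeta_k\|\le\beta/(10K)$ and $\|Z_k\|\le1/(10K)$ for all $k$.

We induct on $k$, the case $k=0$ being immediate. We have $S_k-V_k=\sum_{j<k}S_j^{1/2}Z_jS_j^{1/2}$. Since $S_j\preceq2V_k$, this sum lies between $-V_k/5$ and $V_k/5$. That proves the first assertion and gives $S_j\preceq4S_k$ for $j<k$.

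Write $v_j=\hat\theta_j-\theta^*$. In each epoch $j<k$, the induction hypothesis gives $|y-\langle x,\hat\theta_j\rangle|\le2+\beta u$. So there is no clipping, and $\rho=\eta-\langle x,v_j\rangle$. Substituting in step 5,
$$S_{j+1}v_{j+1}=S_jv_j+\sum_{\text{epoch }j}w\eta x+S_j^{1/2}\big(\zeta_j+Z_jS_j^{1/2}v_j\big).$$
Sum this over $j<k$, starting from $S_0v_0=-\theta^*$, and take the $S_k^{-1}$-norm. Using $S_k^{-1}\preceq2V_k^{-1}$ and $S_j\preceq4S_k$,
$$\|v_k\|_{S_k}\le\sqrt2\big(\sqrt d+\sqrt{3d\Lambda}\big)+2K\Big(\frac\beta{10K}+\frac\beta{10K}\Big)\le\beta .\qquad∎$$

**Proof of Theorem 2.** Let $C_k$ be the total score of epoch $k$, and let $\Phi_k$ be the sum of $\phi$ over its logged users. Condition on the history before the epoch and on the coins used for requests and tests. This fixes the length of the epoch. Then $\Phi_k$ is a sum of independent variables in $[0,a]$, where $a=b/\beta\le1/(4\Lambda)$, and its mean is $C_k/B$. By Chernoff's bound, except with probability $2e^{-\Lambda}$,
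$$\frac{C_k}{2B}-a\Lambda\le\Phi_k\le\frac{2C_k}B+a\Lambda .$$
Assume these bounds and the events of Propositions 2 and 3. Their failure contributes $O(1)$ to the regret. Then $\Phi_k\le7\Lambda$ for every epoch, and $\Phi_k\ge1/4$ for every completed epoch.

*Communication never stops early.* A completed epoch has $\operatorname{tr}(V_k^{-1}(V_{k+1}-V_k))\ge\Phi_k/2\ge1/8$, so $\det V_{k+1}\ge\frac98\det V_k$. Since $\log\det V_k\le d\Lambda$, fewer than $9d\Lambda<K$ epochs are completed. Every $S_k$ is positive definite by Proposition 3.

*Logged users.* By optimism, a logged user costs at most $2\min\{1,\beta u\}$. If $w=1$, this is at most $2\beta\sqrt\phi$. Otherwise $\phi=bu/(1+\beta u)$, and it is at most $4\beta\phi/b$. Since $\sum_k\Phi_k\le7K\Lambda$, the Cauchy–Schwarz inequality bounds the total by
$$2\beta\sqrt{7NK\Lambda}+\frac{28\beta K\Lambda}b=\widetilde O\big(d\sqrt N+d^{5/2}/\varepsilon\big).$$

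*Unlogged users.* Each has score $1$, so there are at most $3K\Lambda B=\widetilde O(dB)$ of them. In the joint variant each costs at most $2$. In the federated variant, OFUL has regret $O(d\Lambda\sqrt m)$ on its first $m$ users, simultaneously for all $m\le T$, with probability $1-e^{-\Lambda}$ [4, Theorem 3]. A union bound and Cauchy–Schwarz over the agents give $O(d\Lambda\sqrt{MK\Lambda B})=\widetilde O(d^{3/2}\sqrt{MB})$. ∎

### A.3 Privacy

**Lemma 2 (Private First Arrivals).** *Consider finitely many independent events of probabilities $1-e^{-a_j}$. Let $J$ be the index of the first that occurs, with $J=\infty$ if none does. Multiplying each $a_j$ by a factor in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$ gives a law of $J$ that is $(\varepsilon/3,e^{-\Lambda})$-close to the original.*

*Proof.* Put $A_j=\sum_{l<j}a_l$. Then $\mathbb P(J=j)=e^{-A_j}(1-e^{-a_j})$, with the last factor omitted when $j=\infty$. By concavity, the last factor changes by a ratio of at most $e^{\varepsilon_0}$. The first changes by a ratio of at most $e^{2\varepsilon_0A_j}$. When $A_j\le\Lambda$, the total ratio is at most $e^{\varepsilon_0(1+2\Lambda)}\le e^{\varepsilon/3}$. Finally, $\mathbb P(A_J>\Lambda)\le e^{-\Lambda}$. The argument is symmetric in the two laws. ∎

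**Proof of Proposition 4.** Let two tables differ in user $(i,t)$. Condition on the execution before trial $t$, on all logging coins, and on all coins of the other agents. The protected actions are then functions of the unchanged users, the public models and their broadcast times. It suffices to show that these models and times are private, jointly with $\Sigma$ for Cover and Alarm. For these two rules, the changed user affects them through three successive mechanisms.

*(i) The request.* Under Cover, only the synchronization indicator for the block containing $t$ is directly affected. If another agent requests, it equals one on both tables. Otherwise it equals one with probability $1-e^{-a}$, where $a\ge q$ and $a$ changes by at most $1/B$. The probability of zero changes by a ratio of at most $e^{1/B}\le e^{\varepsilon/3}$. By concavity, the probability of one changes by a ratio of at most
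$$1+\frac1{qB}\le1+\frac{T}{3nMh^2}\le e^{\varepsilon/3}.$$
Under Alarm, only the time of the next synchronization is directly affected. Given $U_i$, the rates $\exp(\varepsilon_0(c_i-U_i)-\Lambda)$ change by factors within $e^{\pm\varepsilon_0}$. Lemma 2 applies to agent $i$'s first request, and the next synchronization is a function of it.

*(ii) The end of the epoch.* Given (i), the later synchronization times, for as long as the epoch lasts, depend only on unchanged users and fresh request coins. Fix them. At each of them $c$ changes by at most $1$, so $H(c)$ changes by a ratio of at most $e^{\Lambda/B}\le e^{\varepsilon_0}$. Lemma 2 applies to the first test that passes.

*(iii) The update.* One user contributes either nothing or the pair $(\beta wzz^\top,w\rho z)$. Its two parts have Frobenius and Euclidean norms at most $b$ and $2b$. So the sum of these pairs has sensitivity at most $6b$. The update is a function of this sum plus Gaussian noise of standard deviation $1/(2K)=36b\sqrt\Lambda/\varepsilon$ per entry. Such noise is $(\varepsilon',\delta')$-private, for $\varepsilon'<1$, once its deviation exceeds the sensitivity times $\sqrt{2\log(1.25/\delta')}/\varepsilon'$ [12, Theorem A.1]. This holds for $(\varepsilon',\delta')=(\varepsilon/3,e^{-\Lambda})$.

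Everything else is post-processing with unchanged users. In particular, the local copies of OFUL influence no message or request. Adaptive composition gives $(\varepsilon,3e^{-\Lambda})$-privacy, and $3e^{-\Lambda}\le\delta$.

For Exposed, compare with the ideal algorithm that synchronizes at every trial. By (ii) and (iii), its models and broadcast times are $(\varepsilon,2e^{-\Lambda})$-private. Run both algorithms with the same coins. On any table, except with probability $Te^{-\Lambda}$, every trial without a synchronization has $c-\underline c\le B/\Lambda$, as in the proof of Proposition 2. At such a trial $\xi_t>eH(\underline c)\ge H(c)$, so the ideal test fails too. The two algorithms then produce the same models at the same times. The real one is therefore private with parameters $\varepsilon$ and $2e^{-\Lambda}+(1+e)Te^{-\Lambda}\le\delta$. ∎

**Proof of Corollary 1.** The lower bounds are Proposition 1 and Theorem 1, applied in one coordinate.

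With an exposed schedule, use the joint variant and the Exposed rule, for which $B=\widetilde O(M+1/\varepsilon)$. Joint privacy implies federated privacy.

With a protected schedule, use whichever of Cover and Alarm has the smaller $B$. Since $\sqrt{MT/(n\varepsilon)}\le MT/n+1/\varepsilon$, this gives
$$B=\widetilde O(M+M\tau+1/\varepsilon),\qquad\sqrt{MB}=\widetilde O(M+M\sqrt\tau+1/\varepsilon).$$
Now apply Theorem 2 and Propositions 2 and 4.

For the caps, independent copies of OFUL are federated private, never synchronize, and have regret $\widetilde O(dM\sqrt T)$. Any fixed choice rule is jointly private, never synchronizes, and has regret at most $2MT$. ∎
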